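# Kurtosis and the efficiency of local polynomial estimation with FARIMA-GARCH errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much local polynomial estimators of a trend and its derivatives can be improved in the semi-parametric FARIMA-GARCH model with Gaussian driving noise and finite fourth moment. We consider interior points, bandwidths of the optimal order and known error parameters. The asymptotic variance can be divided by an explicit factor $G\ge1$ without changing the asymptotic bias, and a matching minimax lower bound holds. Our main result is that the supremum of $G$ over GARCH models of all orders with kurtosis at most $\kappa$ lies between $\kappa/3$ and an absolute constant times $\kappa$. It tends to exactly $\kappa/3$ when the largest ARCH($\infty$) coefficient is required to tend to zero. The proof rests on an inequality for the inverse moment of the conditional variance, uniform in the order of the model, and on a construction with many time scales.

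## 1. Introduction

We work with the model of Beran and Feng (2001),
$$Y_i=g(t_i)+X_i,\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1.1}$$
where
$$X_i=(1-B)^{-\delta}\phi^{-1}(B)\psi(B)\epsilon_i,\tag{1.2}$$
$$\epsilon_i=z_ih_i^{1/2},\qquad h_i=\alpha_0+\sum_{j=1}^r\alpha_j\epsilon_{i-j}^2+\sum_{j=1}^s\beta_jh_{i-j}.\tag{1.3}$$
Here $B$ is the backshift operator, $|\delta|<1/2$, and the polynomials $\phi,\psi$ have constant term one and no zeros in the closed unit disc. The $z_i$ are independent standard normal variables, $\alpha_0>0$ and $\alpha_j,\beta_j\ge0$. Throughout, $\epsilon_i$ is the strictly stationary solution of (1.3), and $E\epsilon_i^4<\infty$ is assumed. We write $\sigma^2=E\epsilon_i^2$ and $\kappa=E\epsilon_i^4/\sigma^4$.

Beran and Feng (2001) obtained the bias, variance and limit law of the local polynomial estimator $\hat g^{(\nu)}$. Its rate is known to be optimal for fractional errors with independent innovations, under regularity conditions (Hall and Hart 1990; Feng and Beran 2013). However, its asymptotic variance depends on (1.3) only through $\sigma^2$: the estimator makes no use of the predictability of $h_i$.

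For linear regression with ARCH(1) errors, Engle (1982) computed the gain of maximum likelihood over least squares and showed that it diverges as $\alpha_1\uparrow1$. See González-Rivera and Drost (1999) and Ling (2003) for later work on parametric efficiency. Engle's example violates the fourth moment condition, which forces $\alpha_1<3^{-1/2}$. It therefore leaves open how much can be gained under the assumptions of Beran and Feng.

We show that the variance of $\hat g^{(\nu)}$ at an interior point can be divided by the GARCH version $G$ of Engle's ratio when the error parameters are known. In a minimax sense no larger reduction is possible. We then prove that
$$G\le(1+C\lambda_*^{c})\,\frac{\kappa}{3},\tag{1.4}$$
where $\lambda_*<1$ is the largest ARCH($\infty$) coefficient and $C,c>0$ are absolute constants. Conversely, for every $\kappa\ge3$ there are ARCH models with kurtosis at most $\kappa$, with $\lambda_*$ arbitrarily small and with $G$ arbitrarily close to $\kappa/3$. A finite fourth moment thus guarantees no positive efficiency, while kurtosis $\kappa$ guarantees an efficiency of order $1/\kappa$ and no more. To our knowledge, no bound on $G$ in terms of $\kappa$ alone was previously available.

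The closest inequality to (1.4) comes from directed polymers. If $EZ=1$ and $\log Z$ is a convex function of a Gaussian vector, the convexity theorem of Chen (2023) gives $EZ^{-1}\le EZ^2$; see Liu and Xie (2026) and Proposition 2.4 of Cosco et al. (2026). The variable $h_i/\sigma^2$ is also a partition function, but its weights $z_j^2$ are not log-normal. For such weights the inequality is false in general, as $Z=z_1^2$ shows. Our proof uses the renewal structure of (1.3).

Section 2 defines the improved estimator. Section 3 contains two results on GARCH processes, which are applied to trend estimation in Section 4. Section 5 lists some limitations. All proofs are collected in the Appendix.

## 2. The estimator

Fix $t_0\in(0,1)$ and $0\le\nu\le p$ with $p-\nu$ odd, and put $k=p+1$. Let $K$ be a symmetric density supported on $[-1,1]$ and polynomial there. We use bandwidths of the optimal order,
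$$b=d\,n^{(2\delta-1)/(2k+1-2\delta)},\qquad d>0,\tag{2.1}$$
and write $m=nb$ and $\zeta_n=m^{\delta-1/2}b^{-\nu}$. Let $\hat P$ minimize $\sum_i\{Y_i-P(t_i)\}^2K((t_i-t_0)/b)$ among polynomials $P$ of degree at most $p$. The local polynomial estimator is $\hat g^{(\nu)}=\hat P^{(\nu)}(t_0)=\sum_iw_iY_i$. Denote its mean and variance by
$$\theta_n(g)=\sum_iw_ig(t_i),\qquad s_n^2=\operatorname{var}(\hat g^{(\nu)}).$$

Equation (1.3) can be written as
$$h_i=\omega+\sum_{j\ge1}\lambda_j\epsilon_{i-j}^2,\tag{2.2}$$
where the $\lambda_j\ge0$ decay geometrically, $\bar\lambda=\sum_j\lambda_j<1$ and $\omega=\sigma^2(1-\bar\lambda)$. Put $\lambda_*=\max_j\lambda_j$. For a sequence $x=(x_0,x_{-1},\dots)$ define
$$h(x)=\omega+\sum_{j\ge1}\lambda_jx_{-j}^2,\qquad R(x)=\sum_{j\ge1}\lambda_jx_{-j},\qquad \ell(x)=\frac{x_0}{h(x)}-\Big(\frac{x_0^2}{h(x)}-1\Big)\frac{R(x)}{h(x)}.$$
The scores $\ell_i=\ell(\epsilon_i,\epsilon_{i-1},\dots)$ are stationary ergodic martingale differences. The signs of the $z_i$ are independent and symmetric given all the $|z_i|$, so
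$$J:=E\ell_i^2=E\Big(\frac1{h_i}\Big)+2\sum_{j\ge1}\lambda_j^2E\Big(\frac{\epsilon_{i-j}^2}{h_i^2}\Big).\tag{2.3}$$
We call $G=\sigma^2J$ the *gain*. Jensen's inequality and (2.2) give
$$1\le E(h_i)E(1/h_i)\le G\le(1+2\lambda_*)E(h_i)E(1/h_i).\tag{2.4}$$

Write $c(B)=\sum_j c_jB^j$ for the filter in (1.2), and $c(B)^{-1}=\sum_j\bar c_jB^j$. For a function $f$ on $\mathbb R$ put $f_i^{[n]}=m^{-1/2}f((i-nt_0)/m)$.

Take a smooth $f$ supported in $(-\Lambda,\Lambda)$, $\Lambda\ge1$, and a number $M>0$. Let $\hat\epsilon_i$ be the result of applying $c(B)^{-1}$ to the sequence that equals $Y_i-\hat P(t_i)$ for $|i-nt_0|\le3\Lambda m$ and vanishes elsewhere. With $\Psi(x)=\ell(x)/J-x_0$, define the one-step estimator
$$\tilde g^{(\nu)}=\hat g^{(\nu)}+\zeta_n\max\{-M,\min(\Delta_n,M)\},\qquad \Delta_n=\sum_if_i^{[n]}\Psi(\hat\epsilon_i,\hat\epsilon_{i-1},\dots).\tag{2.5}$$
The stochastic error of $\hat g^{(\nu)}$ is a weighted sum of the $\epsilon_i$. For suitable $f$, the correction asymptotically replaces each $\epsilon_i$ in this sum by $\ell_i/J$.

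## 3. Auxiliary results

Let $S\subset\{1,2,\dots\}$ be the set of points visited by a renewal process started at zero. At each step the process jumps by $j$ with probability $\lambda_j$ and stops with probability $1-\bar\lambda$. Denote its law by $P_0$, and put $u_0=1$, $u_j=P_0(j\in S)$ and $\rho=\sum_{j\ge1}u_j^2$. Iteration of (2.2) gives
$$\frac{h_0}{\sigma^2}=\sum_SP_0(S)\prod_{j\in S}z_{-j}^2.\tag{3.1}$$
This series also defines the stationary solution of (2.2) for any non-negative coefficients with $\bar\lambda<1$. If $S'$ is an independent copy of $S$, then
$$\frac\kappa3=E\,3^{|S\cap S'|}=\sum_A2^{|A|}P_0(A\subset S)^2=\sum_{l\ge0}(2\rho)^l.\tag{3.2}$$
Hence the fourth moment is finite exactly when $\rho<1/2$, and then $\kappa=3/(1-2\rho)$. This criterion is known; see Giraitis and Surgailis (2002).

**Theorem 1.** *There are absolute constants $C,c>0$ such that every process (1.3) with finite fourth moment satisfies*
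$$E(h_i)E(1/h_i)\le(1+C\lambda_*^c)\,\kappa/3.$$

**Remark 1.** No such bound holds for general conditionally Gaussian noise. If $h_i$ takes the values $\eta$ and $2-\eta$ with equal probabilities, then $\kappa\le6$, whereas $E(h_i)E(1/h_i)\to\infty$ as $\eta\downarrow0$.

The next result shows that the kurtosis and the gain can be multiplied by the same factor.

**Theorem 2.** *Let a process (1.3) have kurtosis $\kappa^\circ<\infty$, gain $G^\circ$ and largest coefficient $\lambda_*^\circ$. For every $x>1$ and $\eta>0$ there is an ARCH process of finite order with*
$$\kappa\le x\kappa^\circ,\qquad G\ge xG^\circ-\eta,\qquad\lambda_*\le\lambda_*^\circ+\eta.$$

**Remark 2.** The proof repeatedly adds a slow volatility component of the type introduced by Engle and Lee (1999), in the diffusion scaling of Nelson (1990). The use of many separated scales was suggested by the log-normal limits of Caravenna et al. (2017) for marginally relevant disordered systems.

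## 4. Main results

### 4.1. Pointwise asymptotic results

Let $\mathcal G(L)=\{g\in C^k[0,1]:\sup|g^{(k)}|\le L\}$. Infima over $T$ are taken over all estimators, which may depend on the parameters of (1.2)–(1.3).

**Theorem 3.** *Consider model (1.1)–(1.3) in the setting of Section 2.*

(i) *There are deterministic choices $f=f_n$ and $M=M_n$ in (2.5) such that, for every $L$ and uniformly in $g\in\mathcal G(L)$,*
$$\frac{\tilde g^{(\nu)}-\theta_n(g)}{s_n}\xrightarrow{\mathcal D}N(0,1/G),\qquad \frac{E\{\tilde g^{(\nu)}-\theta_n(g)\}^2}{s_n^2}\to\frac1G.$$

(ii) *This constant is optimal:*
$$\lim_{L\to\infty}\liminf_{n\to\infty}\ \inf_T\sup_{g\in\mathcal G(L)}\frac{E\{T-\theta_n(g)\}^2}{s_n^2}=\frac1G.$$

Thus $\tilde g^{(\nu)}$ satisfies Theorem 5(iv) of Beran and Feng (2001) at $t_0$, with the same limiting mean and with the variance divided by $G$. The factor is the same under long memory, short memory and antipersistence.

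### 4.2. The largest possible gain

For $\kappa\ge3$, let $G^*(\kappa)$ be the supremum of $G$ over all processes (1.3), of all orders, with kurtosis at most $\kappa$. Let $G^*(\kappa,\eta)$ be the supremum under the additional restriction $\lambda_*\le\eta$.

**Theorem 4.**

(i) *Inequality (1.4) holds for every process (1.3) with finite fourth moment.*

(ii) *For every $\kappa\ge3$, $\ \lim_{\eta\downarrow0}G^*(\kappa,\eta)=\kappa/3$.*

(iii) *The ratio $G^*(\kappa)/(\kappa/3)$ is non-decreasing and bounded, and it exceeds one for $\kappa>3$. In particular, there is a constant $C_*\in(1,\infty)$ such that $G^*(\kappa)\sim C_*\kappa/3$ as $\kappa\to\infty$.*

**Remark 3.** By (iii), the factor $1+C\lambda_*^c$ in (1.4) cannot be omitted. The linear growth is not visible in ARCH(1). There $h_i\ge\sigma^2(1-\alpha_1)$, so a finite fourth moment implies $G\le(1+2\alpha_1)/(1-\alpha_1)<5.1$.

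### 4.3. The minimax mean square error

We finally take $g^{(\nu)}(t_0)$ itself as the target. Put
$$R_n^*=\inf_T\sup_{g\in\mathcal G(L)}E\{T-g^{(\nu)}(t_0)\}^2,$$
and let $R_n(d)$ be the maximal mean square error over $\mathcal G(L)$ of $\hat g^{(\nu)}$ with bandwidth (2.1).

**Theorem 5.** *In the setting of Theorem 3, let $\gamma=2(k-\nu)/(2k+1-2\delta)$. There are $C_1,C_2>0$, depending only on $k,\nu,\delta$ and $K$, such that for every $L>0$*
$$C_1G^\gamma\le\inf_{d>0}\liminf_{n\to\infty}\frac{R_n(d)}{R_n^*}\le\inf_{d>0}\limsup_{n\to\infty}\frac{R_n(d)}{R_n^*}\le C_2G^\gamma.$$

By Theorem 4, over GARCH models with kurtosis at most $\kappa$, the largest asymptotic factor by which the optimally tuned local polynomial estimator can be improved is therefore of exact order $\kappa^\gamma$.

## 5. Final remarks

We have not determined $C_*$, and the proof of Theorem 1 does not give numerically useful constants. The models constructed in Theorem 2 have high order, and the sample size tends to infinity after the model has been fixed.

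The lower bounds on the risk remain valid when the error parameters are unknown. Estimator (2.5) uses these parameters, and we have not studied the effect of estimating them. Boundary points and non-Gaussian $z_i$ are not covered.

## Appendix: Proofs of theorems

Auxiliary notation is local to each proof. Until the end of the proof of Theorem 1, the constants $C,c>0$ and those in $O(\cdot)$ are absolute, and $W,W_1,W_2,\dots$ are independent $\chi_1^2$ variables.

The first lemma follows from the monotone transport argument of Talagrand (1996); see Cordero-Erausquin (2017) for general inequalities of this type.

**Lemma A.1.** *Let $f:[0,\infty)\to(0,\infty)$ be continuous and non-increasing, with $yf(y)$ non-decreasing. There is a bounded function $d(\cdot)$ such that, with $d=d(W)$,*
$$\log Ef(W)\le E\big[\log f(We^d)-\tfrac12W(e^d-1-d)\big].$$

**Proof.** Let $\chi(w)\propto w^{-1/2}e^{-w/2}$ be the density of $W$. Let $w\mapsto we^{d(w)}$ be the increasing $C^1$ map that carries $\chi$ to $f\chi/Ef(W)$. Both distribution functions are asymptotic to multiples of $w^{1/2}$ at zero, and the logarithms of both tails are asymptotic to $-w/2$. Hence $d$ is bounded. The change of variables formula gives
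$$\begin{aligned}\log Ef(W)&=\log f(we^d)+\tfrac12d-\tfrac12w(e^d-1)+\log(1+wd')\\&\le\log f(we^d)-\tfrac12w(e^d-1-d)+(w\chi d)'/\chi.\end{aligned}$$
Integrate against $\chi$ over $[\eta,1/\eta]$ and let $\eta\downarrow0$. The boundary terms vanish. ∎

For $q>0$ define
$$\xi=\frac{aqW}{1+10qW},$$
where $a=a(q)$ is chosen so that $E\xi=q$. Using $EW^2=3$ and $EW^3=15$, we find that, as $q\downarrow0$,
$$a=1+30q+O(q^2),\qquad E\xi^2=3q^2-120q^3+O(q^4),\qquad E\xi^3=15q^3+O(q^4).$$
Consequently there is an absolute $\bar q\in(0,0.1]$ such that, for $0<q\le\bar q$,
$$\xi\le\tfrac19,\qquad\operatorname{var}\xi\ge q^2,\qquad(1-q)E\frac{\xi^2}{1-\xi}=3q^2-108q^3+O(q^4)\le3q^2.\tag{A.1}$$

Fix $N$ and a family $\mathcal S$ of subsets of $\{1,\dots,N\}$ containing the empty set. All measures below are strictly positive on $\mathcal S$. For $I\subset\{1,\dots,N\}$, a measure $\mu$ and a probability measure $Q$, put
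$$Z_I(\mu)=\sum_{S}\mu(S)\prod_{j\in S\cap I}W_j,\qquad H(Q|\mu)=\sum_SQ(S)\log\frac{Q(S)}{\mu(S)},$$
$$D_I(Q)=\sup_{\mu,\mu'}\big\{\log EZ_I(\mu)^{-1}-\log EZ_I(\mu')^2-H(Q|\mu)-2H(Q|\mu')\big\}.$$
The function $D_I$ is lower semicontinuous and at least $-N\log3$. Jensen's inequality gives $H(Q|\mu)\ge-\log\sum_S\mu(S)$, so $D_\emptyset\le0$. For $x\in(0,1)$ write
$$Q^{j,x}=xQ(\cdot\mid j\in S)+(1-x)Q(\cdot\mid j\notin S).$$

**Lemma A.2.** *Let $j\in I$, $I'=I\setminus\{j\}$ and $q=Q(j\in S)$.*

(a) *If $q\le0.49$, then $D_I(Q)\le D_{I'}(Q)+Cq$.*

(b) *If $0<q\le\bar q$, then $D_I(Q)\le ED_{I'}(Q^{j,\xi})+Cq^3$.*

**Proof.** The case $q=0$ is trivial. Fix $\mu,\mu'$, and let $\mu_y(S)=\mu(S)y^{1\{j\in S\}}$, with $\mu'_y$ defined likewise. Put
$$f(y)=EZ_{I'}(\mu_y)^{-1},\qquad v(y)=EZ_{I'}(\mu_y')^2.$$
Then $f$ satisfies the conditions of Lemma A.1, and $v$ is convex. With $\mathrm{kl}(x,q)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}$, we have
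$$H(Q^{j,x}|\mu_y)=\mathrm{kl}(x,q)-x\log y+\sum_SQ^{j,x}(S)\log\frac{Q(S)}{\mu(S)}.$$
Hence, for all $x\in(0,1)$ and $y,y'>0$,
$$\log f(y)-\log v(y')\le D_{I'}(Q^{j,x})+3\,\mathrm{kl}(x,q)-x\log y-2x\log y'+l(x),\tag{A.2}$$
where $l$ is affine and $l(q)=H(Q|\mu)+2H(Q|\mu')$. We have to bound $\log Ef(W)-\log Ev(W)-l(q)$.

For (a), take $x=q$, $y=W$ and $y'=1$, exponentiate, and take expectations. The claim follows from $Ev(W)\ge v(1)$ and $\log EW^{-q}\le Cq$.

For (b), take $x=\xi$, $y=We^{d(W)}$ and $y'=(1+4q)W$, all with the same $W$. The relative entropy of the law of $y'$ with respect to that of $W$ is $\{4q-\log(1+4q)\}/2\le4q^2$. Therefore $\log Ev(W)\ge E\log v(y')-4q^2$. By Lemma A.1 and (A.2), the quantity to be bounded exceeds $ED_{I'}(Q^{j,\xi})$ by at most
$$3E[\mathrm{kl}(\xi,q)-\xi\log W]+E\big[-\xi d-\tfrac12W(e^d-1-d)\big]-2q\log(1+4q)+4q^2.\tag{A.3}$$

Since $E\xi=q$ and $|\xi/(qW)-1|\le Cq(1+W)$,
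$$E\,\xi\log\frac{\xi}{qW}\le E\frac{(\xi-qW)^2}{qW}=O(q^3),\qquad E(1-\xi)\log\frac{1-\xi}{1-q}=q^2+O(q^3).$$
So the first term of (A.3) is at most $3q^2+O(q^3)$. For $0\le x\le1/4$,
$$\sup_{d\in\mathbb R}\{-xd-\tfrac12(e^d-1-d)\}=x+(\tfrac12-x)\log(1-2x)=x^2+O(x^3).$$
Applying this with $x=\xi/W\le aq$ bounds the second term by $q^2+O(q^3)$. The last two terms sum to $-4q^2+O(q^3)$. The quadratic terms cancel, which proves (b). ∎

**Proof of Theorem 1.** We may assume $\lambda_*>0$. Let $P_N$ be the law of $S\cap[1,N]$ under $P_0$, with support $\mathcal S$, and put $Z=Z_{\{1,\dots,N\}}(P_N)$. By (3.1), $Z$ is distributed as $E(h_0\mid z_{-1},\dots,z_{-N})/\sigma^2$. Thus $EZ^2\le\kappa/3$. By martingale convergence and Fatou's lemma, it suffices to prove
$$\log EZ^{-1}-\log EZ^2\le C\lambda_*^c\quad\text{for all }N.\tag{A.4}$$

*Step 1. The initial measure.* We construct $Q_0(S)\propto P_N(S)\prod_{j\in S}\vartheta_j$, with $\vartheta_j\in[0.7,1]$, such that $Q_0(j\in S)\le0.49$ for all $j$.

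Let $u_*=\max_{1\le j\le N}u_j$ be attained at $j_*$. If $u_*\le0.49$, take all $\vartheta_j=1$. Otherwise, note that $u_{lj_*}\ge u_*^l$ and $\rho<1/2$ imply $u_*<3^{-1/2}$. Take
$$\vartheta_{j_*}=\frac{0.49(1-u_*)}{0.51u_*}\in[0.7,1]$$
and all other $\vartheta_j=1$. Then $Q_0(j_*\in S)=0.49$, and $Q_0(j\in S)\le0.51u_j/(1-u_*)$ for $j\ne j_*$.

It remains to check that $u_j\le0.96(1-u_*)$ for these $j$. This is clear if $u_j\le0.4$. If $u_j>0.4$, the renewal sequence exceeds $0.16$ at the two further indices $j+j_*$ and $2\max(j,j_*)$. Then $u_j^2+u_*^2<0.449$, so $u_j+u_*<0.95$ and $u_j<0.48$, and the claim follows.

*Step 2. Removing the variables.* Start from $I=\{1,\dots,N\}$. For $t=1,\dots,N$, put $q_t=Q_{t-1}(t\in S)$ and proceed as follows.

1. Remove from $I$ every $j$ with $Q_{t-1}(j\in S)>\bar q$ or $Q_{t-1}(j\in S)=0$, using Lemma A.2(a).
2. If $t$ is still in $I$, remove it using Lemma A.2(b). Set $Q_t=Q_{t-1}^{t,\xi_t}$, where $\xi_t$ is formed from $q_t$ and a fresh copy of $W$, and call the step *active*. Otherwise set $Q_t=Q_{t-1}$ and call the step *passive*.

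Part (a) is always applicable. For $t=1$ this follows from Step 1. For $t>1$, every remaining $j$ had $Q_{t-2}(j\in S)\le\bar q$, so $Q_{t-1}(j\in S)\le1/9+\bar q/(1-\bar q)<0.49$.

The sequence $Q_t$ is a martingale. If $j$ is removed by (a) at step $t$, then $t\le j$, and the cost is at most
$$C\bar q^{-2}Q_{t-1}(j\in S)^3\le C\bar q^{-2}E_{t-1}q_j^3.$$
Here $E_{t-1}$ denotes expectation given the first $t-1$ steps. Since $D_\emptyset\le0$, we obtain
$$\log EZ^{-1}-\log EZ^2\le3H(Q_0|P_N)+C\,E\sum_{t=1}^Nq_t^3.\tag{A.5}$$

*Step 3. A supermartingale.* Put $y_t=\xi_t(1-q_t)/\{q_t(1-\xi_t)\}$ at active steps and $y_t=1$ at passive steps. Then
$$Q_t(S)=M_t^{-1}P_N(S)\prod_{j\in S}\vartheta_j\prod_{j\in S,\,j\le t}y_j,$$
where $M_t$ is the normalizing constant. At active steps $M_t/M_{t-1}=(1-q_t)/(1-\xi_t)$. Using the full renewal set, define for $l>t$
$$f_t(l)=\sum_{S\ni l}P_0(S)\prod_{j\in S,\,j\le t}\vartheta_jy_j,\qquad V_t=\sum_{l>t}f_t(l)^2,\qquad F_t=\Big(\frac{V_t}{M_t^2}\Big)^{1/3}.$$

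Since $\vartheta_j\le1$, we have $q_tM_{t-1}\le f_{t-1}(t)$, and hence $q_t\le q_t^{2/3}\le F_{t-1}$. Decomposing according to the first point of $S$ after $t$ expresses $f_t$ as a non-negative combination of shifts of $(u_j)_{j\ge0}$. The total weight in this combination is at most $M_t/0.7$. Thus
$$V_t\le(1+\rho)M_t^2/0.49\le4M_t^2.$$
The renewal property also gives
$$0\le f_t(l)\le f_{t-1}(l)+(y_t-1)f_{t-1}(t)u_{l-t},\qquad l>t.$$

At a passive step, $M_t=M_{t-1}$ and $V_t\le V_{t-1}-f_{t-1}(t)^2\le V_{t-1}(1-q_t^2/4)$.

At an active step, let $E'$ be the conditional expectation $E_{t-1}$ weighted by the density $M_{t-1}/M_t$. Then $E'y_t=1$, and $E'y_t^2\le3$ by (A.1). Therefore
$$E'V_t\le V_{t-1}-(1-2\rho)f_{t-1}(t)^2\le V_{t-1}.$$
By Hölder's inequality,
$$E_{t-1}F_t=M_{t-1}^{-2/3}E'\Big[V_t^{1/3}\Big(\frac{M_t}{M_{t-1}}\Big)^{1/3}\Big]\le F_{t-1}\Big(E_{t-1}\sqrt{\frac{1-\xi_t}{1-q_t}}\Big)^{2/3}.$$
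The last expectation is at most $1-cq_t^2$, by (A.1). At both kinds of step we thus have
$$E_{t-1}F_t\le e^{-cq_t^2}F_{t-1}.\tag{A.6}$$

Since $q_t\le F_{t-1}$, it follows that $q_t^3\le C(F_{t-1}-E_{t-1}F_t)$. For every stopping time $\tau\le N$, therefore,
$$E\sum_{\tau<t\le N}q_t^3\le C\,E[F_\tau1\{\tau<N\}].\tag{A.7}$$
Now $F_0\le2$ and $H(Q_0|P_N)\le\log(1/0.7)$. Taking $\tau=0$ bounds the right-hand side of (A.5) by an absolute constant. This proves (A.4) when $\lambda_*\ge0.01$.

*Step 4. Small coefficients.* Let $\lambda_*<0.01$. The renewal equation and the Cauchy–Schwarz inequality give $u_j\le\lambda_*+(\lambda_*\rho)^{1/2}\le2\lambda_*^{1/2}$ for $j\ge1$. Hence $Q_0=P_N$ and $\eta:=\sum_{j\ge1}u_j^3\le\lambda_*^{1/2}$.

At an active step, let $t<l\le N$ and $x=Q_{t-1}(l\in S)$. By the renewal property,
$$Q_t(l\in S)=x+(\xi_t-q_t)\frac{u_{l-t}-x}{1-q_t},$$
and so $E_{t-1}Q_t(l\in S)^3\le x^3+Cq_t^2(x^3+u_{l-t}^3)$. Consequently
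$$U_t=\eta+\sum_{j\le t}q_j^3+\sum_{t<l\le N}Q_t(l\in S)^3$$
satisfies $U_0\le2\eta$ and $E_{t-1}U_t\le e^{Cq_t^2}U_{t-1}$ at every step.

For $L>0$, let $\tau$ be the first $t$ with $\sum_{j\le t}q_j^2>L$, or $N$ if there is none. Optional stopping, applied to the last inequality and to (A.6), gives
$$E\sum_{t\le\tau}q_t^3\le2\eta e^{C(L+1)},\qquad E[F_\tau1\{\tau<N\}]\le2e^{-cL}.$$
Choose $L$ so that $e^{-(C+c)L}=\eta$. Together with (A.7), this bounds $E\sum_tq_t^3$ by a constant times a fixed positive power of $\eta$. Then (A.5) gives (A.4). ∎

**Proof of Theorem 2.** Suppose that the coefficients beyond lag $r$ in (2.2) are deleted. Then $\kappa$ and $\lambda_*$ do not increase. As $r\to\infty$, the truncated conditional variances increase to the original ones. By Fatou's lemma in (2.3), the lower limit of their gains is at least $G$. We may therefore start from a model of finite ARCH order, and it is enough to construct one of infinite order. All variances are normalized to one.

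We show that, for each $\vartheta\in(0,1)$, there are models indexed by $\tau\downarrow0$ with
$$\kappa\to\frac{\kappa^\circ}{1-\vartheta},\qquad\lambda_*\to\lambda_*^\circ,\qquad\liminf G\ge(1+\vartheta)G^\circ.\tag{A.8}$$
To deduce the theorem, take $x'\in(1,x)$ close to $x$ and a large integer $l$. Apply (A.8), followed by truncation, $l$ times with $\vartheta=(\log x')/l$. Both $(1+\vartheta)^l$ and $(1-\vartheta)^{-l}$ tend to $x'$ as $l\to\infty$.

Put $a=(3\vartheta\tau/\kappa^\circ)^{1/2}$, and define $\lambda(B)=\sum_j\lambda_jB^j$ by
$$\frac1{1-\lambda(B)}=\frac1{1-\lambda^\circ(B)}\Big(1+\frac{a\omega^\circ B}{1-(1-\tau)B}\Big).\tag{A.9}$$
With $q=1-\tau-a\omega^\circ$, this means
$$\lambda_j=\lambda_j^\circ+a\omega^\circ q^{j-1}\Big(1-\sum_{i<j}\lambda_i^\circ q^{-i}\Big),\qquad1-\bar\lambda=\frac{\omega^\circ\tau}{\tau+a\omega^\circ}.$$
For small $\tau$ we have $\lambda_j^\circ\le\lambda_j\le\lambda_j^\circ+a$ and $\bar\lambda<1$.

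By (A.9), $u-u^\circ$ is the convolution of $(a(1-\tau)^{j-1})_{j\ge1}$ with the fixed probability distribution $(\omega^\circ u_j^\circ)_{j\ge0}$. Its squared $\ell^2$ norm is asymptotic to $a^2/(2\tau)$, and its inner product with $u^\circ$ is $O(a)$. Hence $1-2\rho\to3(1-\vartheta)/\kappa^\circ$. By (3.2), the first two assertions in (A.8) follow.

Drive both models by the same $z_i$. In the new model put $v_i=\epsilon_i^2-h_i$ and $x_i=1+a\sum_{j\ge1}(1-\tau)^{j-1}v_{i-j}$. From (A.9) and $(1-\lambda(B))(\epsilon_i^2-1)=v_i$ we obtain
$$h_i=\omega^\circ x_i+\sum_j\lambda_j^\circ\epsilon_{i-j}^2,\qquad x_{i+1}-x_i=\tau(1-x_i)+av_i.$$
Here $x_i>0$, because $\lambda_j\ge\lambda_j^\circ$. Also $Ex_i^2$ is bounded and $\|x_{i+1}-x_i\|_2\to0$. The difference $e_i=h_i-x_ih_i^\circ$ satisfies
$$e_i=\sum_j\lambda_j^\circ z_{i-j}^2\{e_{i-j}+(x_{i-j}-x_i)h_{i-j}^\circ\}.$$
Thus $E|e_i|\le\bar\lambda^\circ E|e_i|+o(1)$, and $E|e_i|\to0$.

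Consider any subsequence along which $x_0$ converges in law, to $X\ge0$ say. For each fixed $l$, $x_0-x_{-l}\to0$ in probability, and $x_{-l}$ is independent of $z_{-l},\dots,z_0$. Hence $x_0$ is asymptotically independent of the sequence $(z_i)_{i\le0}$. Fatou's lemma in (2.3) yields
$$\liminf G\ge G^\circ E(1/X).$$

It remains to show that $E(1/X)\ge1+\vartheta$, and we may assume $X>0$ almost surely. For $\varepsilon>0$ put $\Delta=(x_1-x_0)/(x_0+\varepsilon)$. Stationarity gives $E\log(1+\Delta)=0$, so
$$E\frac{1-x_0}{x_0+\varepsilon}=\tau^{-1}E\{\Delta-\log(1+\Delta)\}.$$
The integrand on the right is non-negative. Moreover, $\tau^{-1/2}\Delta$ converges in law to
$$(3\vartheta/\kappa^\circ)^{1/2}(z_0^2-1)\,h_0^\circ\,\frac X{X+\varepsilon},$$
where the three random factors are independent. By Fatou's lemma,
$$E\frac{1-X}{X+\varepsilon}\ge\vartheta\,E\frac{X^2}{(X+\varepsilon)^2}.$$
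Letting $\varepsilon\downarrow0$ completes the proof. ∎

**Proof of Theorem 3.** Constants may now depend on the model, $d$, $f$ and $L$, but not on $n$ or $g\in\mathcal G(L)$. Note that $b^k=d^{k+1/2-\delta}m^{\delta-1/2}$.

*Step 1. The weights.* We have $\hat g^{(\nu)}-\theta_n(g)=\sum_ja_j\epsilon_j$, where $a_j=\sum_iw_ic_{i-j}$. Define an isometry from $\ell^2(\mathbb Z)$ into $L^2(\mathbb R)$ by
$$\mathcal F_na(x)=(2\pi m)^{-1/2}\sum_ja_je^{\mathrm ix(j-nt_0)/m}\,1\{|x|\le\pi m\}.$$
If $f$ has compact support and bounded variation, then $\mathcal F_nf^{[n]}$ converges pointwise to the unitary Fourier transform $\mathcal Ff$. Summation by parts bounds it by $C/(1+|x|)$.

The same holds for $m^{1/2}b^\nu w=K_n^{[n]}$. Here $K_n$ is $K$ times a polynomial with convergent coefficients, and its limit is the equivalent kernel $K_{(\nu,k)}$. Furthermore,
$$m^{-\delta}c(e^{\mathrm ix/m})\to\Gamma(x):=\frac{\psi(1)}{\phi(1)}(-\mathrm ix)^{-\delta},$$
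and the modulus of the left-hand side is comparable to $|x|^{-\delta}$ for $|x|\le\pi m$. Since $|\delta|<1/2$, dominated convergence gives
$$\mathcal F_n(a/\zeta_n)\to\overline\Gamma\,\mathcal FK_{(\nu,k)}=:\mathcal FA\ \text{ in }L^2,\qquad s_n^2\sim\sigma^2\zeta_n^2\|A\|^2,\tag{A.10}$$
where $A$ is real and non-zero. In particular, $\|a/\zeta_n-f^{[n]}\|\to\|A-f\|$.

*Step 2. The lower bound.* For $f\in C_c^\infty(\mathbb R)$, $f\ne0$, let
$$g_\tau(t)=\tau m^{\delta-1/2}f\Big(\frac{t-t_0}b\Big),\qquad|\tau|\le\tau_0:=\frac{Ld^{k+1/2-\delta}}{\sup|f^{(k)}|}.$$
Then $g_\tau\in\mathcal G(L)$. Put $e=c(B)^{-1}m^\delta f^{[n]}$. For large $n$ we have $e_i=0$ for $i\le0$ and $\theta_n(g_\tau)=\tau\langle a,e\rangle$. As in Step 1, $\mathcal F_ne\to\mathcal Ff/\Gamma$ in $L^2$.

The data are a function of $(\epsilon_i+\tau e_i)_{i\le n}$, and we may suppose that this whole sequence is observed. The law of its part with $i\le0$ does not depend on $\tau$. The conditional density of the remaining part is positive and smooth in $\tau$, with centred score
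$$\sum_{i=1}^n\Big\{\frac{e_i\epsilon_i}{h_i}-\frac{z_i^2-1}{h_i}\sum_{j\ge1}\lambda_je_{i-j}\epsilon_{i-j}\Big\}.$$
Martingale orthogonality and the symmetry of the signs eliminate all cross terms. By (2.3), the Fisher information is at most $J\|e\|^2$. The van Trees inequality (Gill and Levit 1995), with the squared-cosine prior on $[-\tau_0,\tau_0]$, now gives for every real $v$
$$\inf_T\sup_{|\tau|\le\tau_0}E(T-v\tau)^2\ge\frac{v^2}{J\|e\|^2+\pi^2/\tau_0^2}.\tag{A.11}$$

Take $v=\langle a,e\rangle$, divide by $s_n^2$, and let $n\to\infty$ and then $L\to\infty$. The limit in (ii) is at least
$$\frac1G\,\frac{\langle\mathcal FA,\mathcal Ff/\Gamma\rangle^2}{\|A\|^2\,\|\mathcal Ff/\Gamma\|^2}.$$
We can approximate $\mathcal FA$ in $L^2$ by $\mathcal Ff/\Gamma$, where $f$ is a real Schwartz function whose transform vanishes near zero. The map $f\mapsto\mathcal Ff/\Gamma$ is continuous from the Schwartz space into $L^2$, so $f$ can also be taken in $C_c^\infty$. This proves the lower bound in (ii). The upper bound will follow from (i).

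*Step 3. The residuals.* Fix $f$ and $M$ in (2.5), and relabel the window $|i-nt_0|\le3\Lambda m$ as $1,\dots,N$. Put $r_i=g(t_i)-\hat P(t_i)$ and $\nabla=1-B$. On the window,
$$\|\nabla^lr_i\|_2\le Cm^{\delta-1/2-l},\qquad l=0,1,2.\tag{A.12}$$
To see this, subtract from both $g$ and $\hat P$ the Taylor polynomial of $g$ of degree $p$ at $t_0$. Since $k\ge2$, the Taylor remainder has $l$th differences $O(b^km^{-l})$. What remains of $\hat P$ is a polynomial in $(t-t_0)/b$. Its coefficients have mean $O(b^k)$ and, by Step 1 applied to each derivative, standard deviation $O(m^{\delta-1/2})$.

Now put $e_i=\hat\epsilon_i-\epsilon_i$. For $1\le i\le N$,
$$e_i=\sum_{j<i}\bar c_jr_{i-j}-\sum_{j\ge i}\bar c_jX_{i-j}.\tag{A.13}$$
For real $\beta$, the coefficients of $(1-B)^\beta\phi(B)/\psi(B)$ are $O(j^{-1-\beta})$. Hence $\nabla^l\bar c_j=O(j^{-1-\delta-l})$ and $\bar C_j:=\sum_{l\le j}\bar c_l=O((1+j)^{-\delta})$.

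The first sum in (A.13) equals $\bar C_{i-1}r_1+\sum_{l=2}^i\bar C_{i-l}\nabla r_l$. Its increment from $i$ to $i+1$ is $\bar c_ir_1+\sum_{j<i}\bar c_j\nabla r_{i+1-j}$, which can be rearranged in the same way.

For the second sum, summation by parts and the bound $\|X_1+\dots+X_l\|_2\le Cl^{1/2+\delta}$ show that its norm is at most
$$C\sum_{l\ge1}(i+l)^{-2-\delta}l^{1/2+\delta}=O(i^{-1/2}).$$
Its increment likewise has norm $O(i^{-3/2})$. With (A.12), we obtain
$$\|e_i\|_2\le Cm^{-1/2},\qquad\|\nabla e_i\|_2\le Cm^{-3/2},\qquad N/4\le i\le N,\tag{A.14}$$
as well as the crude bound $\|e_i\|_2\le Cm$ for all $i\le N$. In particular, the supremum and the total variation of $e_i$ over $[N/4,N]$ are $O_p(m^{-1/2})$.

*Step 4. The correction.* Put $|y|_\lambda^2=y_0^2+\sum_j\lambda_jy_{-j}^2$. We have $h(x)\ge\omega$ and $R(x)^2\le h(x)$. The directional derivatives satisfy
$$|\partial_yh|\le2h^{1/2}|y|_\lambda,\qquad|\partial_y^2h|\le2|y|_\lambda^2,\qquad|\partial_yR|\le|y|_\lambda.$$
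Consequently $|\partial_y^l\Psi(x)|\le C(1+x_0^2)|y|_\lambda^l$ for $l=1,2$.

Let $\Psi_i'$ be the derivative of $\Psi$ at $(\epsilon_i,\epsilon_{i-1},\dots)$ in the direction $(1,1,\dots)$. This sequence is stationary, ergodic and integrable. Direct differentiation gives
$$E\Psi_i'=J^{-1}E\{1/h_i+2R(\epsilon_i,\epsilon_{i-1},\dots)^2/h_i^2\}-1=0.$$
With $y^{(i)}=(e_{i-j}-e_i)_{j\ge0}$, Taylor's theorem yields
$$|\Psi(\hat\epsilon_i,\dots)-\Psi(\epsilon_i,\dots)-e_i\Psi_i'|\le C(1+\epsilon_i^2+e_i^2)(|y^{(i)}|_\lambda+e_i^2).$$

On the support of $f^{[n]}$ we have $i\ge N/3-1$. There $E|y^{(i)}|_\lambda^2=O(m^{-3})$, by (A.14) and the geometric decay of $\lambda_j$. The remainders, summed with the weights $f_i^{[n]}$, therefore contribute $O_p(m^{-1/2})$.

The sequence $f_i^{[n]}e_i$ has supremum and total variation $O_p(m^{-1})$. By the ergodic theorem, $\max_{l\le N}|\sum_{i=1}^l\Psi_i'|=o_p(m)$. Summation by parts gives $\sum_if_i^{[n]}e_i\Psi_i'=o_p(1)$. Thus, uniformly over $\mathcal G(L)$,
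$$\Delta_n=\sum_if_i^{[n]}(\ell_i/J-\epsilon_i)+o_p(1).$$

The sum on the right is asymptotically normal, by the invariance principle for stationary ergodic square-integrable martingale differences (Billingsley 1968, Theorem 23.1). Its variance converges to that of the limit, so its square is uniformly integrable. The truncation in (2.5) is bounded and Lipschitz. Together with (A.10), this gives
$$\limsup_{M\to\infty}\limsup_{n\to\infty}\sup_{g\in\mathcal G(L)}\Big\|\frac{\tilde g^{(\nu)}-\theta_n(g)}{\zeta_n}-\frac1J\sum_if_i^{[n]}\ell_i\Big\|_2\le\sigma\|A-f\|.$$
Finally, $J^{-1}\sum_if_i^{[n]}\ell_i$ converges in law and in second moment to $N(0,\|f\|^2/J)$. Let $f_n\to A$ in $L^2$, $M_n\to\infty$ and $L\to\infty$ sufficiently slowly. Since $s_n^2\sim\sigma^2\zeta_n^2\|A\|^2$, part (i) follows. ∎

**Proof of Theorem 4.** Part (i) follows from Theorem 1 and (2.4). Theorem 2, started from independent normal variables, gives $G^*(\kappa,\eta)\ge\kappa/3$ for every $\eta>0$. Together with (i), this proves (ii).

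Theorem 2 also gives $G^*(x\kappa)\ge xG^*(\kappa)$ for $x>1$. So the ratio in (iii) is non-decreasing, and it is bounded by (i).

For the strict inequality, take ARCH(1) with $\sigma^2=1$ and $\alpha_1=\alpha\downarrow0$. By (3.2), $\kappa/3=1+2\alpha^2+O(\alpha^4)$. On the other hand, $E(1/h_i)-1=E\{(h_i-1)^2/h_i\}$. Fatou's lemma therefore gives
$$G-1=\alpha^2E\frac{(\epsilon_{i-1}^2-1)^2}{h_i}+2\alpha^2E\frac{\epsilon_{i-1}^2}{h_i^2}\ge4\alpha^2-o(\alpha^2).$$
The ratio thus exceeds one at values of $\kappa$ arbitrarily close to $3$, and by monotonicity for all $\kappa>3$. ∎

**Proof of Theorem 5.** Write $\asymp$ for two-sided bounds that hold for large $n$, with constants depending only on $k,\nu,\delta,K$. Put $v=\sigma^2\psi(1)^2/\phi(1)^2$.

The maximal bias of $\hat g^{(\nu)}$ over $\mathcal G(L)$ is $\asymp Lb^{k-\nu}$. The upper bound follows from Taylor's theorem. The lower bound follows by taking $g(t)=L(t-t_0)^k/k!$, since the $k$th moment of $K_{(\nu,k)}$ is non-zero (Beran and Feng 2001, (4.4)). By (A.10),
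$$R_n(d)\asymp n^{(2\delta-1)\gamma}\big\{L^2d^{2(k-\nu)}+v\,d^{2\delta-1-2\nu}\big\}.$$
The minimum over $d$ of the expression in braces is $\asymp L^{2-2\gamma}v^\gamma$.

By Theorem 3(i), the risk of $\tilde g^{(\nu)}$ obeys the same upper bound with $v/G$ in place of $v$. For a lower bound on $R_n^*$, fix $f\in C_c^\infty$ with $f^{(\nu)}(0)=1$, so that $g_\tau^{(\nu)}(t_0)=\tau\zeta_n$. Choose $d^{2k+1-2\delta}=v/(GL^2)$. Both terms in the denominator of (A.11) are then $\asymp G/v$, while $\zeta_n^2=d^{2\delta-1-2\nu}n^{(2\delta-1)\gamma}$. The two bounds together give
$$R_n^*\asymp n^{(2\delta-1)\gamma}L^{2-2\gamma}(v/G)^\gamma,$$
and the theorem follows. ∎
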